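\documentclass[a4paper]{article}
\usepackage[a4paper,margin=0.8in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\textbf{Resolvent Criteria for Stackelberg-Nash Null Controllability of Self-Adjoint Stochastic Parabolic Equations and Applications}}
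\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which leaders can drive a stochastic parabolic equation to rest against every team of Nash followers with sufficiently large cost weights. The generator is self-adjoint with compact resolvent. All operators are deterministic and time independent, except the noise coefficient of the forward equation, where a second leader acts freely on the diffusion. The followers may be nonlocal, and unbounded of order $\gamma\in[0,1)$. We show that the quasimodes invisible to the leader must have width at least $c\lambda^{2\gamma-1}$ at frequency $\lambda$. For leaders with an extension property this condition is also sufficient when $\gamma>1/2$, and, under a further integral condition, when $\gamma\le1/2$. For the heat equation, the geometric control condition of the wave equation suffices for all followers up to the order $3/4$ of Dirichlet boundary controls. At that order it is necessary, up to enlarging the leader's region arbitrarily little. For bounded followers and a constant potential, every open region works in a rectangle, whereas no region compactly contained in a disc does.
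\end{abstract}

\section{Introduction}
Fix $T>0$ and a cylindrical Brownian motion $W$ on a separable Hilbert space $V$, with augmented natural filtration $\{\cF_t\}$. Let $A$ be a self-adjoint operator on a real separable Hilbert space $\cH$, bounded below and with compact resolvent. We study the forward equation
\begin{equation}\label{F}
dy=\Big[-Ay+Du_1+\sum_{i=1}^mB_iv_i\Big]dt+\big[G(t)y+u_2\big]dW(t),\qquad y(0)=y_0,
\end{equation}
and the backward equation
\begin{equation}\label{B}
dy=\Big[Ay+GY+Du_1+\sum_{i=1}^mB_iv_i\Big]dt+Y\,dW(t),\qquad y(T)=y_T.
\end{equation}
The leaders $u_1,u_2$ are announced first. The followers $v_1,\dots,v_m$ then play a Nash equilibrium, in which the $i$-th tracks a target through an operator $K_i$ and pays for its control with a weight $\beta_i$. The leaders want the resulting state to vanish at time $T$ in \eqref{F}, and at time $0$ in \eqref{B}.

Elgrou and Oukdach \cite{EO} formulated this problem for abstract operators. For large $\beta_i$, they proved it equivalent to an observability inequality for a coupled forward-backward system. That inequality contains all the operators of the followers, so it has to be established anew for each team. Their framework raises a basic question: \emph{which leaders succeed whatever the followers are, and can this be read from the pair $(A,D)$ alone?} We call such a leader \emph{universal}. As in \cite{EO}, the weights $\beta_i$ are taken large, depending on the team.

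Our answer involves the width of the best quasimode that the leader cannot see,
\begin{equation}\label{delta}
\delta(\lambda)=\inf\big\{|(A-\lambda)q|:\ q\in\mathcal D(A),\ D^*q=0,\ |q|=1\big\}\in[0,+\infty].
\end{equation}
Suppose that the $B_i$ are at most as singular as $A^\gamma$, with $0\le\gamma<1$. On a mode $e^{-\lambda t}q$, the reaction of the followers perturbs $A$ by an amount of size $\beta_i^{-1}\lambda^{2\gamma-1}$. This suggests the condition
\begin{equation}\label{crit}
\inf_{\lambda\in\R}\ (1+|\lambda|)^{1-2\gamma}\,\delta(\lambda)>0.
\end{equation}
We prove that \eqref{crit} is always necessary for universality. Assume now that $D$ has an extension property, which holds for finite rank operators and for regular control regions. Then \eqref{crit} is \emph{necessary and sufficient} if $\gamma>1/2$. If $\gamma\le1/2$, it is necessary and sufficient under an integral condition on $\delta$, which cannot be omitted in general.

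For the stochastic heat equations with a leader acting on a region $\cG_0$, this has the following consequences.
\begin{enumerate}[(1)]
\item If $\cG_0$ controls the wave equation, it is universal for $\gamma\le3/4$. This covers distributed and Dirichlet boundary followers, with any bounded tracking operators. Conversely, universality for $\gamma=3/4$ forces every neighbourhood of $\overline{\cG_0}$ to control the wave equation. For $\gamma>3/4$, only dense regions can be universal.
\item In a rectangle with constant potential, every nonempty open $\cG_0$ is universal for $\gamma\le1/2$.
\item In a disc with constant potential, no $\cG_0$ at positive distance from the boundary is universal. One follower with bounded operators and nonlocal tracking destroys null controllability for a residual set of weights.
\end{enumerate}
Thus hierarchical control of heat against arbitrary followers is sensitive to the rays of geometric optics, although ordinary control of heat is possible from any open set.

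Hierarchical control of PDEs goes back to Lions \cite{Lions} and to D\'iaz and Lions \cite{DL}. Stackelberg-Nash null controllability of parabolic equations was obtained in \cite{AFS,AFGS}, with boundary controls in \cite{AFdS}, and for stochastic equations in \cite{OBEM,EO}. These papers use Carleman estimates, and their followers track the state on sets whose position is tied to that of the leader. For the backward heat equation, \cite{EO} assumes that all followers track $y$ on one region meeting $\cG_0$, and track $Y$ everywhere with matching coefficients. It also uses a second leader on the whole domain, and asks whether the assumptions on the followers are necessary. In the cases (1) and (2), and for deterministic time-independent coefficients, we need neither these assumptions nor the second leader. Our results do not contain those of \cite{EO}, which allow random coefficients and any $\cG_0$. In the forward equation $u_2$ cannot be removed, even without followers, by a counterexample of Huang and Liu \cite{HL}.

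Without followers, the closest work is that of Duyckaerts and Miller \cite{DM}, who derive parabolic null controllability from resolvent estimates. Nonlocal perturbations of the heat equation are treated by compactness in \cite{FLZ,Olive}; the perturbations created by our followers are far less smoothing than the analytic kernels of \cite{FLZ}. L\"u and Wang \cite{LW} use conditional expectations to pass from deterministic to stochastic controllability when the diffusion is fully controlled, and we use a dual form of this idea for \eqref{F}.

The proof combines several classical tools. We decouple the adjoint system by stationary Riccati equations, as is usual for linear-quadratic games \cite{BO}. We add to them a finite rank term which removes any need for stability, and show that both this term and the finite horizon produce errors that can be absorbed. The decoupled generator is not self-adjoint. We prove its observability with the curvature formula for holomorphic families of subspaces (see \cite{CD} for its role in operator theory), followed by Miller's telescoping form \cite{Miller} of the Lebeau-Robbiano iteration \cite{LR}. The necessity proof is related to the distance to uncontrollability \cite{Eising}, with the constraint that the perturbation must come from an optimizing player.

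Section \ref{s2} formulates the problem and states the abstract results. Section \ref{s3} describes the Nash equilibrium and solves the Riccati equations. Section \ref{s4} proves the controllability criteria, and Section \ref{s5} applies them to heat equations.

\section{Problem formulation and main results}\label{s2}
Fix $c_0\ge1$ such that $A_+=A+c_0\ge1$. For $r\in\R$, let $\cH_r$ be the Hilbert space with norm $|x|_r=|A_+^{r/2}x|$, and write $|\cdot|=|\cdot|_0$. Brackets and adjoints refer to the duality between $\cH_r$ and $\cH_{-r}$. The space of Hilbert-Schmidt operators from $V$ to $\cH_r$ is denoted by $\bH_r$, and its norm again by $|\cdot|_r$. Operators between the spaces $\cH_r$ act on the spaces $\bH_r$ by composition. We write $L^2_\cF$ and $L^\infty_\cF$ for spaces of adapted processes, and set
\[
\|f\|_r^2=\E\int_0^T|f|_r^2\,dt,\qquad \la z\ra=1+|z|.
\]

Fix an order $\gamma\in[0,1)$ and put
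\[
s=0\quad\text{if }\gamma<1/2,\qquad s=1\quad\text{if }\gamma\ge1/2 .
\]
The state space is $\cH_{-s}$; thus $y_0\in\cH_{-s}$ and $y_T\in L^2_{\cF_T}(\Omega;\cH_{-s})$. We take $D\in\cL(\mathcal U;\cH)$, where $\mathcal U$ is a Hilbert space, and leaders $u_1\in L^2_\cF(0,T;\mathcal U)$, $u_2\in L^2_\cF(0,T;\bH_{-s})$. The noise coefficient satisfies
\[
G\in L^\infty_\cF(0,T;\cL(\cH_{-s};\bH_{-s}))\ \text{ in \eqref{F}},\qquad G\in\cL(\bH_{-s};\cH_{-s})\ \text{ in \eqref{B}}.
\]

\begin{df}
A team of order $\gamma$ is a finite family of Hilbert spaces $\mathcal V_i$ and operators $B_i\in\cL(\mathcal V_i;\cH_{-2})$, $K_i\in\cL(\cH)$, $\widetilde K_i\in\cL(\bH_{-s})$, $R_i\in\cL(\mathcal V_i)$, where $R_i$ is self-adjoint and coercive, and
\begin{equation}\label{order}
|B_i^*x|_{\mathcal V_i}\le C|x|^{1-\gamma}|x|_2^{\gamma},\qquad x\in\cH_2.
\end{equation}
\end{df}
The case $\gamma=0$ is that of the bounded followers of \cite{EO}. Given weights $\beta_i>0$ and targets $y_{i,d}\in L^2_\cF(0,T;\cH)$, $Y_{i,d}\in L^2_\cF(0,T;\bH_{-s})$, the costs of the followers in \eqref{F} and \eqref{B} are
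\[
J_i^F=\frac12\|K_i(y-y_{i,d})\|_0^2+\frac{\beta_i}2\,\E\int_0^T\la R_iv_i,v_i\ra\,dt,\qquad
J_i^B=J_i^F+\frac12\|\widetilde K_i(Y-Y_{i,d})\|_{-s}^2 .
\]
In a Nash equilibrium, each $v_i$ minimizes its cost over $L^2_\cF(0,T;\mathcal V_i)$, the other controls being fixed.

\begin{df}
Let $\rho\ge1$ be a measurable function on $(0,T)$. Equation \eqref{F} (resp.\ \eqref{B}) is Stackelberg-Nash null controllable with weight $\rho$ if:
\begin{enumerate}[(i)]
\item there is a unique Nash equilibrium for all data, targets and leaders;
\item for all data and all targets with $\|\rho y_{i,d}\|_0+\|\rho Y_{i,d}\|_{-s}<\infty$, some choice of the leaders gives $y(T)=0$ (resp.\ $y(0)=0$) at the equilibrium.
\end{enumerate}
The operator $D$ is universal of order $\gamma$ for the equation if, for every $T$, every $G$ and every team of order $\gamma$, there is $\overline\beta$ such that this property holds, with some weight, whenever all $\beta_i\ge\overline\beta$.
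\end{df}
The successful leaders form a closed affine space. Exactly one of them has minimal norm, and it is the optimal leader in the sense of \cite{EO}.

\begin{thm}\label{suff}
Assume that there are a measurable function $w:\R\to(0,\infty)$ and constants $c,C,k>0$, $\theta\in(0,1)$ such that
\begin{gather}
w(\lambda)|q|\le|(A-\lambda)q|+C\la\lambda\ra^k|D^*q|\qquad(\lambda\in\R,\ q\in\cH_2),\label{R1}\\
w(\lambda)\ge c\la\lambda\ra^{2\gamma-1}\quad(\lambda\in\R),\qquad\quad
\int_{-\Lambda}^{\Lambda}\frac{d\lambda}{w(\lambda)}\le C\Lambda^\theta\quad(\Lambda\ge1).\label{R2}
\end{gather}
Then $D$ is universal of order $\gamma$ for \eqref{F} and for \eqref{B}. For \eqref{F}, the weight can be taken locally bounded on $[0,T)$. For \eqref{B}, one can take $\rho(t)=\exp(C't^{-b})$ with some $C',b>0$.
\end{thm}

\begin{thm}\label{nec}
Assume that \eqref{crit} fails, and let $G=0$. There are a team of order $\gamma$, with $B_i=0$ for $i\ge2$, and a dense $G_\delta$ set $\mathcal B\subset(0,\infty)$ with the following property. For every $T>0$ and $\beta_1\in\mathcal B$, the Nash equilibrium exists and is unique, but neither \eqref{F} nor \eqref{B} is null controllable, even with zero targets.

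If no eigenvector of $A$ lies in $\ker D^*$, one can take $B_1=A_+^\gamma$, $R_1=I$ and $K_1=(I+X)^{1/2}$, with $X$ compact, self-adjoint and of arbitrarily small norm.
\end{thm}

We say that $D$ has the \emph{extension property} if for each $q\in\cH_4$ there is $q^\circ\in\cH_2$ with
\begin{equation}\label{ext}
D^*q^\circ=D^*q,\qquad |q^\circ|\le C|D^*q|,\qquad |q^\circ|_2^2\le C|D^*q|\,|q|_4 ,
\end{equation}
where $C$ does not depend on $q$. Every finite rank $D$ has it: use a right inverse of $D^*:\cH_2\to\operatorname{Ran}D^*$. For control regions, see Remark \ref{region}.

\begin{thm}\label{iff}
Let $D$ have the extension property. If $\gamma\le1/2$, assume also that
\begin{equation}\label{thin}
\int_0^\Lambda\frac{d\lambda}{\delta(\lambda)+\la\lambda\ra^{2\gamma-1}}=O(\Lambda^\theta)\quad\text{as }\Lambda\to\infty,\quad\text{for some }\theta<1 .
\end{equation}
Then the following are equivalent:
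\begin{enumerate}[(i)]
\item $D$ is universal of order $\gamma$ for \eqref{F};
\item $D$ is universal of order $\gamma$ for \eqref{B};
\item condition \eqref{crit} holds.
\end{enumerate}
Moreover, \eqref{thin} holds for every $D$ if the $n$-th eigenvalue of $A_+$ is at least $cn^a$, with $c>0$ and $a>1$.
\end{thm}

\begin{rmk}
For $\gamma\le1/2$, the assumption \eqref{thin} cannot be omitted. Let $(Aq)_n=nq_n$ on $\ell^2$, and $D^*q=\sum_{n\ge1}q_n/n$. Let $j$ be a positive integer nearest to $\lambda$. If $D^*q=0$, then
\[
|q_j|\le2j\Big(\sum_{n\ne j}n^{-2}(n-j)^{-2}\Big)^{1/2}|(A-\lambda)q|\le C|(A-\lambda)q| .
\]
Hence $\inf\delta>0$, and \eqref{crit} holds for $\gamma\le1/2$. By M\"untz's theorem, the equation without noise or followers is not null controllable.
\end{rmk}

\section{Nash equilibrium: Characterization and decoupling}\label{s3}
Fix $T$, $G$, a team of order $\gamma$, and a number $\nu$ with $2\gamma<\nu<1+s$. Note that $s\le2\gamma<\nu$. Set
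\[
\eps=\max_i\beta_i^{-1},\qquad Q_i=K_i^*K_i,\qquad S_i=\beta_i^{-1}B_iR_i^{-1}B_i^*,
\]
and let $\widetilde Q_i\in\cL(\bH_{-s};\bH_s)$ be the symmetric operator with $\la\widetilde Q_iY,Y\ra=|\widetilde K_iY|_{-s}^2$. Summing \eqref{order} over dyadic spectral blocks shows that $B_i^*$ is bounded on $\cH_\nu$. Thus $S_i$ has norm $O(\eps)$ in $\cL(\cH_\nu;\cH_{-\nu})$. Until the end of Subsection \ref{ssB}, $\eps$ is small and \emph{all constants are independent of the $\beta_i$}.

We recall the variational energy estimates; see \cite[Chapters 3 and 4]{LZ} for the general theory. For $r\in\R$, the solutions of $dx=(-Ax+f)dt+g\,dW$ and of the backward equation $dx=(Ax+f)dt+X\,dW$ satisfy, respectively,
\begin{equation}\label{en}
\begin{aligned}
\sup_t\E|x(t)|_r^2+\|x\|_{r+1}^2&\le C\big(\E|x(0)|_r^2+\|f\|_{r-1}^2+\|g\|_r^2\big),\\
\sup_t\E|x(t)|_r^2+\|x\|_{r+1}^2+\|X\|_r^2&\le C\big(\E|x(T)|_r^2+\|f\|_{r-1}^2\big).
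\end{aligned}
\end{equation}
They hold on subintervals as well. They persist if one adds linear terms in $x$ or $X$ which are bounded for $|\cdot|_r$, or adds to $A$ a small element of $\cL(\cH_{r+1};\cH_{r-1})$.

\subsection{The adjoint systems}
We associate with \eqref{F} the system
\begin{equation}\label{adjF}
\begin{cases}
d\phi=\big[A\phi-G(t)^*\Phi+\sum_iQ_i\psi_i\big]dt+\Phi\,dW,&\phi(T)=\phi_T\in L^2_{\cF_T}(\Omega;\cH_s),\\
d\psi_i=[-A\psi_i+S_i\phi]dt+G(t)\psi_i\,dW,&\psi_i(0)=0,
\end{cases}
\end{equation}
and with \eqref{B} the system
\begin{equation}\label{adjB}
\begin{cases}
d\phi=\big[-A\phi+\sum_iQ_i\psi_i\big]dt+\Phi\,dW,\quad \Phi=-G^*\phi+\sum_i\widetilde Q_i\Psi_i,&\phi(0)=\phi_0\in\cH_s,\\
d\psi_i=[A\psi_i+G\Psi_i+S_i\phi]dt+\Psi_i\,dW,&\psi_i(T)=0.
\end{cases}
\end{equation}
The corresponding observations are
\[
\cO_F=\E\int_0^T|D^*\phi|^2dt+\|\Phi\|_s^2,\qquad \cO_B=\E\int_0^T|D^*\phi|^2dt .
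\]
The next statement is proved in \cite[Sections 3 and 4]{EO} for bounded $B_i$. We recall the argument to check that it covers \eqref{order}.

\begin{prop}\label{dual}
For small $\eps$, the Nash equilibrium exists and is unique, and \eqref{adjF}, \eqref{adjB} are well posed. Equation \eqref{F}, resp.\ \eqref{B}, is Stackelberg-Nash null controllable with weight $\rho$ if all solutions of \eqref{adjF}, resp.\ \eqref{adjB}, satisfy
\begin{align}
|\phi(0)|_s^2+\sum_i\|\rho^{-1}\psi_i\|_0^2&\le C\cO_F,\label{obsF}\\
\text{resp.}\quad \E|\phi(T)|_s^2+\sum_i\big(\|\rho^{-1}\psi_i\|_0^2+\|\rho^{-1}\Psi_i\|_{-s}^2\big)&\le C\cO_B.\label{obsB}
\end{align}
\end{prop}
\begin{proof}
Since $B_i\in\cL(\mathcal V_i;\cH_{-1-s})$, estimate \eqref{en} with $r=-s$ bounds $\|y\|_0$ and $\|Y\|_{-s}$ by the data and controls. The first order conditions of the followers are therefore given by $\operatorname{diag}(\beta_iR_i)$ plus a fixed bounded operator, and the Lax-Milgram theorem applies. By It\^o's formula, the equilibrium satisfies $B_iv_i=-S_iz_i$, where
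\begin{equation}\label{z}
\begin{aligned}
dz_i&=[Az_i-G^*Z_i-Q_i(y-y_{i,d})]dt+Z_i\,dW,&z_i(T)&=0,&&\text{for \eqref{F}},\\
dz_i&=[-Az_i-Q_i(y-y_{i,d})]dt-[G^*z_i+\widetilde Q_i(Y-Y_{i,d})]dW,&z_i(0)&=0,&&\text{for \eqref{B}}.
\end{aligned}
\end{equation}
In each adjoint system, \eqref{en} with $r=\mp s$ shows that the loop $\phi\mapsto(\psi_i)\mapsto\phi$ has Lipschitz constant $O(\eps)$ for $\|\cdot\|_{1+s}$. This gives well-posedness. It\^o's formula for $\la y,\phi\ra+\sum_i\la z_i,\psi_i\ra$ yields
\[
\E\la y,\phi\ra\Big|_0^T=\E\int_0^T\Big[\la u_1,D^*\phi\ra+\la u_2,\Phi\ra+\sum_i\big(\la y_{i,d},Q_i\psi_i\ra+\la Y_{i,d},\widetilde Q_i\Psi_i\ra\big)\Big]dt,
\]
where $Y_{i,d}$ is absent for \eqref{F} and $u_2$ is absent for \eqref{B}. By \eqref{obsF} or \eqref{obsB}, the terms containing the data and targets form a bounded linear functional of the observation. Representing it by the Riesz theorem gives the required leaders.
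\end{proof}

\subsection{Stationary Riccati equations}
Let $\mathscr P$ be the Banach space of operators which are bounded as maps
\[
\cH_\nu\to\cH_{1-s},\qquad \cH_s\to\cH_{-s},\qquad \cH_{s-1}\to\cH_{-\nu}.
\]
We will use repeatedly that $\cH_{1-s}\subset\cH\subset\cH_{s-1}$. For small $P=(P_1,\dots,P_m)\in\mathscr P^m$, define
\begin{equation}\label{L}
L=A+\sum_iQ_iP_i,\qquad \Theta=\Big(I+\sum_i\widetilde Q_iP_i\Big)^{-1}\in\cL(\bH_s).
\end{equation}
Here $L-A\in\cL(\cH_\nu;\cH)$ with $\nu<2$. So $-L$, with domain $\cH_2$, generates an analytic semigroup on $\cH$. Since $(L-A)e^{-tA}$ has norm at most $C\|P\|t^{-\nu/2}e^{c_0t}$, the perturbation series shows that $\|e^{-tL}\|_{\cL(\cH)}\le Ce^{Ct}$ and that $P\mapsto e^{-TL}$ is Lipschitz near $0$.

\begin{prop}\label{ric}
Let $G\in\cL(\bH_{-s};\cH_{-s})$. There is a finite rank operator $N\in\cL(\cH;\cH_2)$ such that, for small $\eps$, the system
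\begin{equation}\label{Ric}
AP_i+P_iL+P_iNe^{-TL}=S_i+GP_i\Theta G^*\quad\text{in }\cL(\cH_{1+s};\cH_{-1-s}),\qquad i=1,\dots,m,
\end{equation}
has a solution with $\|P_i\|_{\mathscr P}\le C\eps$.
\end{prop}
\begin{proof}
For $\kappa>3c_0$, put $A_\kappa=\max(A,\kappa)\ge(A+\kappa)/2$ and
\[
\mathscr S(X)=\int_0^\infty e^{-tA}Xe^{-tA_\kappa}dt,\qquad X\in\cL(\cH_\nu;\cH_{-\nu}).
\]
For $0\le a\le1$, the norms of $e^{-tA}$ and $e^{-tA_\kappa}$ from $\cH_r$ to $\cH_{r+2a}$ are at most $Ct^{-a}e^{c_0t}$ and $Ct^{-a}e^{(c_0-\kappa)t/2}$. So the integrand has $\mathscr P$-norm at most
\[
C\big(t^{-(1-s+\nu)/2}+t^{-(\nu-s)}\big)e^{(3c_0-\kappa)t/2}\|X\|,
\]
with $C$ independent of $\kappa$. Both powers are integrable at $0$. Hence $\mathscr S$ maps into $\mathscr P$, and its norm tends to $0$ as $\kappa\to\infty$. Testing on eigenvectors of $A$ gives $A\mathscr S(X)+\mathscr S(X)A_\kappa=X$.

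Fix $\kappa$ so that $P_i\mapsto\mathscr S(GP_iG^*)$ has norm at most $1/4$ on $\mathscr P$, and set $N=(A_\kappa-A)e^{TA}$. This operator has finite rank, and $Ne^{-TA}=A_\kappa-A$. It now suffices to solve
\[
P_i=\mathscr S\Big(S_i+GP_iG^*+\big[GP_i(\Theta-I)G^*-P_i(L-A)-P_iN(e^{-TL}-e^{-TA})\big]\Big).
\]
The square bracket takes values in $\cL(\cH_\nu;\cH_{-\nu})$, vanishes at $P=0$, and has Lipschitz constant $O(\varrho)$ on the ball of radius $\varrho$. The right-hand side is therefore a contraction of a ball of radius $C\eps$.
\end{proof}

\section{Controllability characterization}\label{s4}
In Subsections \ref{ssL}--\ref{ssB} we assume \eqref{R1}--\eqref{R2} and prove Theorem \ref{suff}. The operators $P_i$ and $L$ are those of Proposition \ref{ric}. For the forward equation, that proposition is applied with $0$ in place of $G$.

\subsection{Observability for the decoupled generator}\label{ssL}
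In the next two lemmas the spaces are complexified. Since $|(A-\lambda)q|\ge|\lambda||q|/2$ for $\lambda\le-2c_0$, we may assume that $w(\lambda)\ge c\la\lambda\ra$ for $\lambda\le2c_0$. We extend $w$ to $\mathbb C$ by
\[
w(z)=w(\Re z)+|\Im z| .
\]
Then $w(z)\ge c\la z\ra^{2\gamma-1}$ on $\mathbb C$, and $w(z)\ge c\la z\ra$ for $\Re z\le2c_0$.

\begin{lm}\label{hautus}
For small $\eps$, all $z\in\mathbb C$ and all $q\in\cH_2$,
\begin{align}
|q|_2&\le C\big(|(L-z)q|+\la z\ra|q|\big),\label{ell}\\
w(z)|q|&\le C\big(|(L-z)q|+\la z\ra^k|D^*q|\big).\label{HL}
\end{align}
\end{lm}
\begin{proof}
Let $f=(L-z)q$. The bound $|(L-A)q|\le C\eps|q|_2$ gives \eqref{ell}. Because $|(A-z)q|^2=|(A-\Re z)q|^2+|\Im z|^2|q|^2$, assumption \eqref{R1} gives \eqref{HL} with $A$ in place of $L$. It is thus enough to prove
\begin{equation}\label{pert}
|(L-A)q|\le C\eps\big(|f|+w(z)|q|\big).
\end{equation}
For $\Re z\le2c_0$, this follows from \eqref{ell}. Let $\Re z\ge2c_0$. By \eqref{Ric},
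\[
P_iq=(A+z)^{-1}\big[S_iq+(GP_i\Theta G^*-P_iNe^{-TL})q-P_if\big].
\]
For $0\le r\le2$, the norm of $(A+z)^{-1}:\cH_{-r}\to\cH$ is at most $C|z|^{r/2-1}$. By \eqref{order} and duality, that of $(A+z)^{-1}B_i$ is at most $C|z|^{\gamma-1}$. We measure the middle term in $\cH_{-s}$ and the last one in $\cH_{-\nu}$. Since $s\le2\gamma$, interpolation gives
\[
|P_iq|\le C\eps\big(|z|^{\gamma-1}|q|^{1-\gamma}|q|_2^\gamma+|z|^{s/2-1}|q|_s+|f|\big)
\le C\eps\big(|z|^{2\gamma-1}(|q|+|z|^{-1}|q|_2)+|f|\big).
\]
Together with \eqref{ell}, this proves \eqref{pert}.
\end{proof}

Fix $\vartheta\in(\theta,1)$. The following lemma plays the role of a spectral inequality for $L$. It involves no spectral projections and requires no monotonicity of $w$.

\begin{lm}\label{key}
There is $\Lambda_0$ such that, for $\Lambda\ge\Lambda_0$, every $x\in\cH_1$ with $|x|_1^2\le\Lambda|x|^2$ satisfies
\[
|x|^2\le e^{\Lambda^\vartheta}\int_0^{\Lambda^{\vartheta-1}}|D^*e^{-tL}x|^2dt .
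\]
\end{lm}
\begin{proof}
Let $|x|=1$ and $R=C_*\Lambda$, where $C_*\ge1$ is fixed in Step 2. For $|z|\le12R$, define
\[
\cT(z):\cH_2\to\cH\times\mathcal U,\qquad \cT(z)q=\big((L-z)q,\,R^kD^*q\big).
\]
By Lemma \ref{hautus}, $\cT(z)$ is injective with closed range, and $|q|\le M(z)|\cT(z)q|$ with $M=C/w$. From \eqref{R2}, integrating first in $\Im z$, we get
\begin{equation}\label{M}
M\le CR,\qquad |\Im z|\,M(z)\le C,\qquad \int_{|z|\le12R}M^2\,d\mathsf m\le CR^\theta,
\end{equation}
where $\mathsf m$ is area measure. Let $\cT(z)q(z)$ be the orthogonal projection of $(x,0)$ onto the range of $\cT(z)$, and set
\[
h(z)=(h_1(z),h_2(z))=(x,0)-\cT(z)q(z),\qquad d(z)=|h(z)|\le1 .
\]
The normal equations show that $q$ and $h$ are smooth in $z$.

\noindent\textbf{Step 1. The function $\log d$ is almost subharmonic.}
Write $Eq=(q,0)$, so that $\partial\cT=-E$ and $\bar\partial\cT=0$. With $p=\bar\partial q$ we have $\bar\partial h=-\cT p$. Apply $\bar\partial$ to the identity $\la h,\cT v\ra=0$, with $v\in\cH_2$ fixed, and then take $v=p$. This gives
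\[
|\cT p|^2=-\la h,Ep\ra\le d\,M|\cT p|,\qquad\text{hence}\qquad |\cT p|\le Md,\quad |p|\le M^2d .
\]
Since $h\perp\bar\partial h$ and $\partial\bar\partial h=Ep-\cT\partial p$, we also have
\[
\partial(d^2)=\la\partial h,h\ra,\qquad \bar\partial\partial(d^2)=|\partial h|^2-|\cT p|^2 .
\]
By the Cauchy-Schwarz inequality, $\Delta\log(d^2+a)\ge-4M^2$ for every $a>0$. Put
\[
\varphi(z)=\frac2\pi\int_{|\zeta|\le12R}\log\frac{|z-\zeta|}{24R}\,M(\zeta)^2\,d\mathsf m(\zeta),
\]
so that $\Delta\varphi=4M^2$ in $|z|<12R$. Splitting the integral at $|z-\zeta|=1/R$ and using \eqref{M}, we find $-CR^\theta\log R\le\varphi\le0$ there. Letting $a\downarrow0$ shows that $U=2\log d+\varphi$ is subharmonic and nonpositive in this disc.

\noindent\textbf{Step 2. The function $d$ is not small everywhere.}
Let $d_*=d(z_0)$ be the maximum of $d$ on $|z|\le R$. Pairing $(L-z)q=x-h_1$ with $x$ gives
\begin{equation}\label{res}
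\frac1z=\frac{\la Lq,x\ra}{z}+\frac{\la h_1,x\ra}{z}-\la q,x\ra .
\end{equation}
We multiply by $1-z^2/R^2$ and integrate over the circle $|z|=R$, where this factor has modulus $2|\Im z|/R$. As $|\cT q|\le1$, it follows from \eqref{M}, \eqref{ell} and interpolation that $|\Im z|\,|q|_r\le CR^{r/2}$ on the circle, for $0\le r\le2$. Moreover, $|\la Lq,x\ra|\le\Lambda^{1/2}|q|_1+C|q|_\nu$. For the last term of \eqref{res} we use Stokes' formula and $|\bar\partial q|\le M^2d_*$. The result is
\[
2\pi\le C\big((\Lambda/R)^{1/2}+R^{\nu/2-1}\big)+4\pi d_*+CR^\theta d_* .
\]
Fix $C_*$ large. For large $\Lambda$ we obtain $d_*\ge cR^{-\theta}$.

\noindent\textbf{Step 3. Conclusion.}
Consider the discs with centre $-2R$ and radii $R$, $3R$, $9R$. The second contains $z_0$, and $U\le0$ on the third. By the three circles theorem, $U(z_0)$ is at most half the maximum of $U$ on the first. Therefore
\[
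\max_{|z+2R|\le R}d\ \ge\ d_*^2e^{\varphi(z_0)}\ge\exp(-CR^\theta\log R).
\]
On the first disc $\Re z\le-R$, and $(L-z)^{-1}x=\int_0^\infty e^{zt}e^{-tL}x\,dt$ is a competitor for $q(z)$. With $\tau=\Lambda^{\vartheta-1}\le1$, this yields
\[
d(z)\le R^k|D^*(L-z)^{-1}x|\le R^k\Big(\int_0^\tau|D^*e^{-tL}x|^2dt\Big)^{1/2}+CR^ke^{-R\tau/2}.
\]
Since $R\tau\ge\Lambda^\vartheta$ and $\vartheta>\theta$, the last two displays prove the lemma for large $\Lambda$.
\end{proof}

\begin{prop}\label{obsL}
Let $\mathsf G\in\cL(\cH_s;\bH_s)$ and $b=\vartheta/(1-\vartheta)$. Every solution of $d\xi=-L\xi\,dt+\mathsf G\xi\,dW$ with $\xi(0)\in\cH_s$ satisfies
\[
\E|\xi(t)|_s^2\le\mathsf c(t)\,\E\int_0^t|D^*\xi|^2d\tau,\qquad \mathsf c(t)=\exp(Ct^{-b}),\quad 0<t\le T .
\]
The constant $C$ is uniform for $\mathsf G$ in a bounded set.
\end{prop}
\begin{proof}
If $|x|_{1+s}^2\le\Lambda|x|_s^2$, then $|x|_1^2\le\Lambda|x|^2$; for $s=1$, use $|x|_1^2\le|x||x|_2$. Distinguishing this case from the opposite one, Lemma \ref{key} gives, for all $x\in\cH_{1+s}$ and large $\Lambda$,
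\begin{equation}\label{all}
\Lambda|x|_s^2\le|x|_{1+s}^2+\Lambda^2e^{\Lambda^\vartheta}\int_0^{\Lambda^{\vartheta-1}}|D^*e^{-\sigma L}x|^2d\sigma .
\end{equation}
Let $f(\tau)=\E|\xi(\tau)|_s^2$ and $\cO=\E\int_0^t|D^*\xi|^2d\tau$. It\^o's formula gives $f'\le-\E|\xi|_{1+s}^2+Cf$. Apply \eqref{all} to $x=\xi(\tau)$, and note that $e^{-\sigma L}\xi(\tau)=\E[\xi(\tau+\sigma)\,|\,\cF_\tau]$. If $\Lambda$ is large and $\Lambda^{\vartheta-1}\le t/2$, Jensen's inequality gives $f'\le-\frac\Lambda2f+\Lambda^2e^{\Lambda^\vartheta}\cO$ a.e.\ on $(0,t/2)$. Hence
\[
f(\tau)\le e^{-\Lambda\ell/2}f(\tau-\ell)+e^{2\Lambda^\vartheta}\cO,\qquad 0\le\ell\le\tau\le t/2 .
\]
For $j\ge1$, let $\Lambda_j=2^jC_1t^{-1/(1-\vartheta)}$ and $\ell_j=12\Lambda_j^{\vartheta-1}$. Take $C_1$ so large that all $\Lambda_j$ are admissible and $\sum\ell_j\le t/2$. Put $\tau_1=t/2$ and $\tau_{j+1}=\tau_j-\ell_j$. Since $\Lambda_j\ell_j/2\ge3\Lambda_{j+1}^\vartheta$,
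\[
e^{-3\Lambda_j^\vartheta}f(\tau_j)\le e^{-3\Lambda_{j+1}^\vartheta}f(\tau_{j+1})+e^{-\Lambda_j^\vartheta}\cO .
\]
The function $f$ is bounded, so summation gives $f(t/2)\le Ce^{3\Lambda_1^\vartheta}\cO$. Finally, $f(t)\le Cf(t/2)$.
\end{proof}

\subsection{Stackelberg-Nash controllability for the equation \eqref{F}}
\begin{proof}[Proof of Theorem \ref{suff} for \eqref{F}]
For a solution of \eqref{adjF}, put $\eta_i=\psi_i-P_i\phi$ and $g=\sum_jQ_j\eta_j-G(t)^*\Phi$. Equation \eqref{Ric}, without its noise term, gives
\begin{equation}\label{decF}
\begin{aligned}
d\phi&=(L\phi+g)dt+\Phi\,dW,\\
d\eta_i&=\big[-A\eta_i+P_i(Ne^{-TL}\phi-g)\big]dt+[G(t)\psi_i-P_i\Phi]dW,\qquad \eta_i(0)=-P_i\phi(0).
\end{aligned}
\end{equation}
Variation of constants in the first equation yields
\begin{equation}\label{vc}
e^{-TL}\phi(\tau)=e^{-(T-\tau)L}\Big[\phi(0)+\int_0^\tau e^{-\sigma L}\big(g\,d\sigma+\Phi\,dW(\sigma)\big)\Big].
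\end{equation}

Fix $t\in[0,T)$ and denote conditional expectation given $\cF_t$ by a bar. The barred processes satisfy \eqref{decF} and \eqref{vc} on $[0,T]$, with the stochastic integrals stopped at $t$. In particular, $\|e^{-TL}\bar\phi\|_0^2\le C(|\phi(0)|_s^2+\|\bar g\|_0^2+\cO_F)$. Set $I(t)=\sum_i\E\int_0^t|\psi_i|_{-s}^2d\tau$. By \eqref{en} with $r=-s$,
\[
\sum_i\big(\E|\eta_i(t)|_{-s}^2+\|\bar\eta_i\|_{1-s}^2\big)\le C\eps^2\big(|\phi(0)|_s^2+\|\bar g\|_0^2+\cO_F\big)+CI(t).
\]
Since $\|\bar g\|_0^2\le C(\sum_i\|\bar\eta_i\|_{1-s}^2+\cO_F)$, for small $\eps$ we get
\begin{equation}\label{f1}
\sum_i\E|\eta_i(t)|_{-s}^2+\|\bar g\|_0^2\le C\big(\eps^2|\phi(0)|_s^2+\cO_F+I(t)\big).
\end{equation}
On $[t,T]$ we have $\bar\phi'=L\bar\phi+\bar g$ pathwise. So $\bar\phi(\tau)$ differs from $e^{-(T-\tau)L}\bar\phi(T)$, in $\cH_s$, by at most $C|\bar g|_{L^2(0,T;\cH)}$. Proposition \ref{obsL} with $\mathsf G=0$ and Jensen's inequality give
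\begin{equation}\label{f2}
\E|\phi(t)|_s^2\le C\mathsf c(T-t)\big(\cO_F+\|\bar g\|_0^2\big).
\end{equation}

At $t=0$, \eqref{f1} and \eqref{f2} imply $|\phi(0)|_s^2\le C\cO_F$ for small $\eps$. For general $t$, writing $\psi_i=\eta_i+P_i\phi$, they then imply
\[
I'(t)\le C\mathsf c(T-t)\big(\cO_F+I(t)\big).
\]
By Gronwall's lemma, $I(t)$, $\E|\phi(t)|_s^2$ and $\E\int_0^t|g|^2d\tau$ are at most $C(t)\cO_F$, with $1\le C(t)<\infty$ for $t<T$. Apply \eqref{en} on $[0,t]$, first to $\phi$ and then to $\psi_i$. After enlarging $C(t)$, we obtain $\sum_i\E\int_0^t|\psi_i|^2d\tau\le C(t)\cO_F$.

Let $t_j=T(1-2^{-j})$ and define $\rho^2=2^jC(t_j)$ on $[t_{j-1},t_j)$. Then \eqref{obsF} holds, and Proposition \ref{dual} applies.
\end{proof}

\subsection{Stackelberg-Nash controllability for the equation \eqref{B}}\label{ssB}
\begin{proof}[Proof of Theorem \ref{suff} for \eqref{B}]
For a solution of \eqref{adjB}, put
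\[
\eta_i=\psi_i+P_i\phi,\qquad \Xi_i=\Psi_i+P_i\Phi,\qquad g=\sum_jQ_j\eta_j,\qquad \widetilde g=\Theta\sum_j\widetilde Q_j\Xi_j .
\]
The definition of $\Phi$ becomes $\Phi=-\Theta G^*\phi+\widetilde g$. By \eqref{Ric},
\begin{equation}\label{decB}
\begin{aligned}
d\phi&=(-L\phi+g)dt+(-\Theta G^*\phi+\widetilde g)dW,\\
d\eta_i&=\big[A\eta_i+G\Xi_i+P_i(Ne^{-TL}\phi+g)-GP_i\widetilde g\big]dt+\Xi_i\,dW,\qquad\eta_i(T)=P_i\phi(T).
\end{aligned}
\end{equation}
The first equation gives
\[
e^{-TL}\phi(t)=e^{-tL}\,\E\Big[\phi(T)-\int_t^Te^{-(T-\sigma)L}g\,d\sigma\,\Big|\,\cF_t\Big],
\]
so that $\|e^{-TL}\phi\|_0^2\le C(\E|\phi(T)|_s^2+\|g\|_0^2)$. Let $\mathcal E=\|g\|_0^2+\|\widetilde g\|_s^2$. Estimate \eqref{en} with $r=-s$, applied to the second equation, yields
\[
\mathcal E\le C\sum_i\big(\|\eta_i\|_{1-s}^2+\|\Xi_i\|_{-s}^2\big)\le C\eps^2\big(\E|\phi(T)|_s^2+\mathcal E\big).
\]
Thus $\mathcal E\le C\eps^2\E|\phi(T)|_s^2$ for small $\eps$. The point is that only the final value of $\phi$ appears here.

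Let $\xi$ be as in Proposition \ref{obsL}, with $\mathsf G=-\Theta G^*$ and $\xi(0)=\phi_0$. By \eqref{en}, $\sup_t\E|\phi-\xi|_s^2\le C\mathcal E$. Consequently
\[
\E|\phi(t)|_s^2\le C\mathsf c(t)\big(\cO_B+\eps^2\E|\phi(T)|_s^2\big),\qquad0<t\le T .
\]
Taking $t=T$ and $\eps$ small, we absorb the last term. Hence $\mathcal E\le C\cO_B$ and $\E|\phi(t)|_s^2\le C\mathsf c(t)\cO_B$ for all $t\in(0,T]$. Now apply \eqref{en} on $[t,T]$, first to $\phi$ in \eqref{decB} and then to $\psi_i$ in \eqref{adjB}:
\[
\sum_i\E\int_t^T\big(|\psi_i|^2+|\Psi_i|_{-s}^2\big)d\tau\le C\mathsf c(t)\cO_B .
\]
Summing over the intervals $[2^{-j-1}T,2^{-j}T]$ proves \eqref{obsB} with $\rho(t)=\exp(C't^{-b})$ and $C'$ large. Proposition \ref{dual} completes the proof.
\end{proof}

\subsection{Necessity of the condition \eqref{crit}}
\begin{proof}[Proof of Theorem \ref{nec}]
There are real numbers $\lambda_n$ and unit vectors $q_n\in\cH_2\cap\ker D^*$ with
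\[
|(A-\lambda_n)q_n|=o(\la\lambda_n\ra^{2\gamma-1}).
\]
The $\lambda_n$ are bounded below. If a subsequence is bounded, compactness gives an eigenvector $q\in\ker D^*$. With all $B_i=0$, the leaders then have no effect on $\E\la y,q\ra$, and we are done. So assume that $\lambda_n\to+\infty$. Testing against eigenvectors shows that $q_n\rightharpoonup0$.

\noindent\textbf{Step 1. Construction of the follower.}
For a fixed $\eps>0$, set
\[
a_n=\tfrac12\lambda_n^{2\gamma-1},\qquad\mu_n=\lambda_n+\eps a_n,\qquad p_n=(A+\mu_n)^{-1}A_+^{2\gamma}q_n .
\]
Then $p_n/a_n=F_n(A_+/\lambda_n)q_n$, where $F_n(\sigma)=2\sigma^{2\gamma}/(\sigma+b_n)$ and $b_n=(\mu_n-c_0)/\lambda_n\to1$. We have $|F_n(\sigma)-1|\le C|\sigma-1|+o(1)$ uniformly in $\sigma>0$, and $(A_+/\lambda_n-1)q_n\to0$. Hence, in $\cH$,
\[
p_n=a_n(q_n+o(1)),\qquad \eps^{-1}(\mu_n-A)q_n=a_n(q_n+o(1)).
\]
For any self-adjoint $X'$ of finite rank, it follows that
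\[
r_n:=\eps^{-1}(\mu_n-A)q_n-(I+X')p_n=o(|p_n|).
\]
There is a self-adjoint operator of rank at most two, and of norm at most $3|r_n|/|p_n|$, which maps $p_n$ to $r_n$. Indeed, for a unit vector $p$, the operator $r\otimes p+p\otimes r-\la r,p\ra p\otimes p$ maps $p$ to $r$.

Let $(\eps_j)$ list the positive rationals, each infinitely often, and let $0<\alpha<1$. Start from $X_0=0$. At stage $j$, apply the above with $\eps=\eps_j$, $X'=X_{j-1}$ and $n$ large. After relabelling, we obtain $q_j$, $p_j$, $\mu_j\ge j$ and a self-adjoint $X_j$ of finite rank such that $|p_j|\le\mu_j$ and
\[
(A-\mu_j)q_j+\eps_j(I+X_j)p_j=0,\qquad
\|X_j-X_{j-1}\|\le2^{-j}\min\big(\alpha,e^{-\mu_1^2},\dots,e^{-\mu_{j-1}^2}\big).
\]
The limit $X$ of the $X_j$ is compact and self-adjoint, with $\|X\|\le\alpha$ and $\|X-X_j\|\le e^{-\mu_j^2}$.

Take $\mathcal V_1=\cH$, $B_1=A_+^\gamma$, $R_1=I$, $K_1=(I+X)^{1/2}$, and any $\widetilde K_1$. Let $\mathcal B$ be the set of $\beta>0$ such that $|\beta^{-1}-\eps_j|<e^{-\mu_j^2}$ for infinitely many $j$. It is a $G_\delta$ set containing the positive rationals. For $\beta_1\in\mathcal B$ and $\eps=1/\beta_1$, along these $j$,
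\begin{equation}\label{resid}
f_j:=(A-\mu_j)q_j+\eps Q_1p_j=O(\mu_je^{-\mu_j^2}).
\end{equation}

\noindent\textbf{Step 2. Failure of controllability.}
Only one follower acts on the state. For every $\beta_1>0$, the equilibrium is therefore given by the unique minimizer of a coercive quadratic functional, and it depends continuously on the data and leaders.

Suppose that \eqref{B} is null controllable with zero targets, for some $\beta_1\in\mathcal B$. By the closed graph theorem, the minimal leader for a deterministic $y_T$ has norm at most $C|y_T|_{-s}$. By \eqref{z}, the expectations $y,z,u$ of the state, of $z_1$ and of $u_1$ satisfy
\begin{equation}\label{det}
y'=Ay+Du-\eps A_+^{2\gamma}z,\qquad z'=-Az-Q_1y,\qquad y(0)=z(0)=0,\quad y(T)=y_T,
\end{equation}
and $|y|_{L^2(0,T;\cH)}+|z(T)|_1\le C|y_T|_{-s}$. For \eqref{F}, the same holds after reversing time and changing the signs of $z$ and $u$.

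Since $D^*q_j=0$ and $(A+\mu_j)p_j=A_+^{2\gamma}q_j$, system \eqref{det} implies
\[
\frac d{dt}\Big[e^{-\mu_jt}\big(\la y,q_j\ra-\eps\la z,p_j\ra\big)\Big]=e^{-\mu_jt}\la y,f_j\ra .
\]
Integrating, and taking the supremum over $|y_T|_{-s}\le1$, gives
\[
1\le|q_j|_s\le C\big(|p_j|_{-1}+e^{\mu_jT}|f_j|\big).
\]
The last term tends to $0$ by \eqref{resid}. Since $2\gamma-(1+s)/2<1$, we also have
\[
|p_j|_{-1}\le\big\|A_+^{2\gamma-(1+s)/2}(A+\mu_j)^{-1}\big\|\,|q_j|_s=o(|q_j|_s).
\]
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iff}]
By Theorem \ref{nec}, each of (i) and (ii) implies (iii). Assume (iii), and put $w_0(\lambda)=\min(\delta(\lambda),\la\lambda\ra)$. This continuous function satisfies \eqref{R2}, by \eqref{crit} alone if $\gamma>1/2$, and by \eqref{crit} and \eqref{thin} otherwise. In view of Theorem \ref{suff}, it remains to prove \eqref{R1} for a multiple of $w_0$.

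Let $q\in\cH_2$, $f=(A-\lambda)q$ and $\Lambda\ge2c_0\la\lambda\ra$. The truncation $q^\flat=\mathbf 1_{\{A_+\le\Lambda\}}q$ satisfies
\[
\Lambda|q-q^\flat|\le|q-q^\flat|_2\le2|f|,\qquad |q^\flat|_4\le C\la\lambda\ra^2|q|+2\Lambda|f| .
\]
Let $q^\circ$ be given by \eqref{ext} for $q^\flat$. Then $\Lambda|q^\circ|+|q^\circ|_2\le C(\Lambda|D^*q^\flat|+\Lambda^{-1}|q^\flat|_4)$, and $q'=q^\flat-q^\circ$ lies in $\ker D^*$. Hence
\begin{align*}
w_0(\lambda)|q|&\le|(A-\lambda)q'|+\la\lambda\ra|q-q'|\le|f|+C\big(|q-q'|_2+\Lambda|q-q'|\big)\\
&\le C\big(|f|+\Lambda|D^*q|+\la\lambda\ra^2\Lambda^{-1}|q|\big).
\end{align*}
As $w_0\ge c\la\lambda\ra^{-1}$, the last term is absorbed when $\Lambda$ is a large multiple of $\la\lambda\ra^3$. This gives \eqref{R1} with $k=3$.

For the final assertion, note that $\delta(\lambda)$ is at least the distance from $\lambda$ to the spectrum of $A$. There are $O(\Lambda^{1/a})$ eigenvalues below $2\Lambda$, and each contributes $O(\log\Lambda)$ to the integral in \eqref{thin}. The other eigenvalues together contribute $O(1)$.
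\end{proof}

\section{Illustrative examples}\label{s5}
Let $\cG\subset\R^n$ be a bounded connected open set, either with smooth boundary $\Gamma$ or a planar rectangle, and let $\cG_0\subset\cG$ be nonempty and open. Let $W$ be one-dimensional. We take $\cH=L^2(\cG)$, $D=\mathbf 1_{\cG_0}$, and $A=-\Delta+a_1$ with Dirichlet conditions, where $a_1\in L^\infty(\cG)$. When $G$ is multiplication by $a_2$, equations \eqref{F} and \eqref{B} read
\begin{align*}
dy-\Delta y\,dt&=\Big[-a_1y+u_1\mathbf 1_{\cG_0}+\sum_iB_iv_i\Big]dt+[a_2y+u_2]\,dW(t),\\
dy+\Delta y\,dt&=\Big[a_1y+a_2Y+u_1\mathbf 1_{\cG_0}+\sum_iB_iv_i\Big]dt+Y\,dW(t).
\end{align*}
Here $a_2\in L^\infty(\cG)$ if $s=0$. If $s=1$, the state space is $H^{-1}(\cG)$ and $a_2\in W^{1,\infty}(\cG)$. In the forward equation, $a_2$ may be a bounded adapted process with values in these spaces.

By the multiplicative trace and Agmon inequalities, \eqref{order} covers the following followers:
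\begin{itemize}
\item distributed controls, with $\gamma=0$;
\item controls on a compact smooth interior hypersurface, with $\gamma=1/4$;
\item point controls in dimension $n\le3$, with $\gamma=n/4$;
\item $L^2$ Dirichlet controls on part of $\Gamma$, for which $B_i^*$ is a normal derivative, with $\gamma=3/4$.
\end{itemize}
The $K_i$ are arbitrary bounded operators, for instance indicator functions of arbitrary measurable sets. We call $\cG_0$ universal if $\mathbf 1_{\cG_0}$ is.

By compactness and unique continuation for eigenfunctions, $|q|\le C(|(A-\lambda)q|+|q|_{L^2(\cG_0)})$ uniformly for $\lambda$ in any bounded interval. Hence \eqref{R1}--\eqref{R2} only have to be checked for large positive $\lambda$.

\begin{rmk}\label{region}
Let $\Gamma$ and $a_1$ be smooth. Suppose that $\cG_0=\cG\cap\omega$, where $\omega$ is a smooth open set whose boundary meets $\Gamma$ transversally or not at all. Then \eqref{ext} holds, so Theorem \ref{iff} applies. Indeed, extend $q|_{\cG_0}$ across $\partial\omega$ by the usual higher order reflection, in charts which flatten both hypersurfaces, and patch by a partition of unity. This preserves the Dirichlet condition and is bounded on $L^2$ and $H^2$. Then use $|q|_{H^2(\cG_0)}^2\le C|q|_{L^2(\cG_0)}|q|_{H^4(\cG_0)}$.
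\end{rmk}

\subsection{Application under the geometric control condition}
We say that an open set $\omega\subset\cG$ \emph{controls waves} if the Dirichlet wave equation $v_{tt}-\Delta v=u\mathbf 1_\omega$ is exactly controllable in $H_0^1\times L^2$, by $L^2$ controls, in some time. By \cite{Liu,RTTT}, this is equivalent to
\begin{equation}\label{wave}
\sqrt\lambda\,|q|\le C\big(|(\Delta+\lambda)q|+\sqrt\lambda\,|q|_{L^2(\omega)}\big),\qquad q\in H^2\cap H^1_0(\cG),\quad\lambda\ge0 .
\end{equation}
As above, only large $\lambda$ matter. Bardos, Lebeau and Rauch \cite{BLR} showed that $\omega$ controls waves if every generalized ray enters $\omega$ within a fixed time, provided that $\Gamma$ has no contact of infinite order with its tangents. This is the geometric control condition, and it is necessary up to passing to neighbourhoods of $\overline\omega$.

\begin{thm}\label{gcc}
Let $\Gamma$ be smooth. The following statements hold for each of \eqref{F} and \eqref{B}.
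\begin{enumerate}[(i)]
\item If $\cG_0$ controls waves, it is universal of every order $\gamma\le3/4$.
\item If $\cG_0$ is universal of order $3/4$, then $\cG_0^r=\{x\in\cG:\operatorname{dist}(x,\cG_0)<r\}$ controls waves for every $r>0$.
\item If $\cG_0$ is not dense in $\cG$, it is not universal of any order $\gamma>3/4$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) For large $\lambda$, the potential $a_1$ can be absorbed in \eqref{wave}. So \eqref{R1}--\eqref{R2} hold with $w=c\la\lambda\ra^{1/2}$ and $\theta=1/2$, and Theorem \ref{suff} applies.

(ii) Theorem \ref{nec} gives $\delta(\lambda)\ge c\sqrt\lambda$. Let $\chi$ be smooth, equal to $0$ on $\cG_0$ and to $1$ outside $\cG_0^{r/2}$. For $\lambda\ge1$ and $f=(\Delta+\lambda)q$,
\[
c\sqrt\lambda\,|\chi q|\le|(A-\lambda)(\chi q)|\le C\big(|f|+|q|+|\nabla q|_{L^2(\cG_0^{r/2})}\big).
\]
Caccioppoli's inequality bounds the last norm by $C(|f|+\sqrt\lambda\,|q|_{L^2(\cG_0^r)})$. Also $|(1-\chi)q|\le C|q|_{L^2(\cG_0^r)}$. This proves \eqref{wave} for $\omega=\cG_0^r$ and large $\lambda$.

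(iii) Take a nonzero $\chi\in C_c^\infty(\cG\setminus\overline{\cG_0})$. The functions $\chi(x)\cos(\sqrt\lambda\,x_1)$ show that $\delta(\lambda)=O(\sqrt\lambda)$, so \eqref{crit} fails.
\end{proof}

\subsection{Application to the rectangle and the disc}
For followers of lower order, rays which avoid the leader may or may not be an obstruction.

\begin{thm}\label{planar}
Let $a_1$ be constant. The following statements hold for each of \eqref{F} and \eqref{B}.
\begin{enumerate}[(i)]
\item In a planar rectangle, every nonempty open $\cG_0$ is universal of every order $\gamma\le1/2$.
\item In the unit disc, no $\cG_0$ with $\overline{\cG_0}\subset\cG$ is universal of any order. In particular, the conclusion of Theorem \ref{nec} holds with $B_1=I$ and $K_1^2=I+X$, where $X$ is compact and arbitrarily small.
\end{enumerate}
\end{thm}
\begin{proof}
A constant $a_1$ only translates $\lambda$, so we take $a_1=0$.

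(i) We use two known results. The first is the observability of the Schr\"odinger equation in a rectangle from any open set \cite{Jaffard}. In resolvent form \cite{BZ}, it reads
\begin{equation}\label{schr}
|q|\le C\big(|(A-\lambda)q|+|q|_{L^2(\cG_0)}\big),\qquad\lambda\in\R .
\end{equation}
The second is the Ingham-Kahane inequality \cite{Kahane}: there are $r,C>0$, depending on $\cG_0$, such that $\sum|c_\xi|^2\le C\int_{\cG_0}|\sum c_\xi e^{i\xi\cdot x}|^2dx$ whenever the frequencies $\xi$ are at mutual distance at least $r$.

The eigenfunctions of $A$ are combinations of exponentials $e^{i\xi\cdot x}$, with $\xi$ in a lattice $\mathbb L$ and eigenvalue $|\xi|^2$. Call $\lambda\ge1$ \emph{good} if the points $\xi\in\mathbb L$ with $\big||\xi|^2-\lambda\big|\le\lambda^{1/6}$ are at mutual distance at least $r$, and \emph{bad} otherwise. For good $\lambda$, let $q^\flat$ be the projection of $q$ onto these frequencies. Then $|q-q^\flat|\le\lambda^{-1/6}|(A-\lambda)q|$ and $|q^\flat|\le C|q^\flat|_{L^2(\cG_0)}$. So \eqref{R1} holds with $w(\lambda)=c\lambda^{1/6}$. For bad $\lambda$ we take $w(\lambda)=c$, by \eqref{schr}.

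If $\lambda\le\Lambda$ is bad, it lies within $\Lambda^{1/6}$ of some $|\xi|^2$, where $\xi\in\mathbb L$ satisfies
\[
|\xi|^2\le2\Lambda,\qquad\big|2\xi\cdot\zeta+|\zeta|^2\big|\le2\Lambda^{1/6}\quad\text{for some }\zeta\in\mathbb L\text{ with }0<|\zeta|<r .
\]
These $\xi$ lie in a bounded number of rectangles with sides $C\Lambda^{1/6}$ and $C\Lambda^{1/2}$, so there are $O(\Lambda^{2/3})$ of them. The bad part of $[1,\Lambda]$ therefore has measure $O(\Lambda^{5/6})$. Hence \eqref{R2} holds with $\theta=5/6$ for all $\gamma\le1/2$, and Theorem \ref{suff} applies.

(ii) We use the classical whispering gallery modes. In polar coordinates $(r,\alpha)$, these are the eigenfunctions $h_j(r)\cos j\alpha$, where $h_j(r)=J_j(k_jr)$ and $k_j$ is the first positive zero of the Bessel function $J_j$. Recall that $k_j/j\to1$. Choose $r_0<r_1<r_2<1$ with $\cG_0\subset\{r<r_0\}$. For large $j$, we have $h_j(0)=0$, $h_j\ge0$ and
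\[
(r\partial_r)^2h_j=(j^2-k_j^2r^2)h_j\ge c^2j^2h_j\qquad\text{on }(0,r_2].
\]
The maximum principle gives $h_j(r)\le(r/r')^{cj}h_j(r')$ for $r\le r'\le r_2$. Thus the normalized eigenfunctions are exponentially small in $L^2(\{r<r_1\})$. By interior estimates, so are their gradients on compact subsets of $\{r<r_1\}$. Multiply them by a cutoff which vanishes for $r\le r_0$ and equals $1$ for $r\ge(r_0+r_1)/2$. This shows that $\delta(k_j^2)\le Ce^{-c'j}$, so \eqref{crit} fails for every $\gamma$. No eigenfunction vanishes on $\cG_0$, and both parts of Theorem \ref{nec} apply.
\end{proof}

\begin{rmk}
For $X=0$, the follower in Theorem \ref{planar}(ii) acts on and tracks the whole disc. The Carleman method of \cite{AFS,EO} handles that configuration for every $\cG_0$ and large weights. Its conclusion can thus be destroyed by an arbitrarily small compact change of the tracking operator.
\end{rmk}

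\begin{rmk}
Two questions are not settled here. First, our counterexamples use nonlocal tracking operators, so we do not claim that \eqref{crit} is necessary when all $B_i$ and $K_i$ are indicator functions. Second, for $\gamma\le1/2$, we do not decide the case of heat equations which satisfy \eqref{crit} but not \eqref{thin}.
\end{rmk}

\end{document}
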